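# One Particle Suffices: Quantum Graph Neural Networks beyond the Weisfeiler–Leman Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace-preserving quantum graph neural networks have been graded by particle number, with $j$ particles in the node register matched to level $j$ of the Weisfeiler–Leman hierarchy. Their adjacency layer, however, is an ordered product of Givens rotations, and an unlabelled graph does not specify an order. We ask what such a network computes when the gate order and orientations are drawn uniformly, kept for all layers, and averaged out. Here we show that one particle then distinguishes all graphs. At polynomial depth and generic parameters, the averaged output of a unitary circuit with two global angles per layer is a complete isomorphism invariant. The circuit uses no node identifiers and no classical nonlinearity. With one scalar nonlinearity before averaging, $2N$ adjacency layers suffice for $N$-node graphs. Two layers already escape every fixed Weisfeiler–Leman level, whereas redrawing the gate order and orientations at each layer leaves only the degree sequence. With node features, a one-particle circuit of polynomial depth separates Cai–Fürer–Immerman pairs of linear Weisfeiler–Leman dimension in a single shot.

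---

The distinguishing power of a graph neural network is usually measured against the Weisfeiler–Leman (WL) tests [1]. No fixed level of this hierarchy separates all graphs, as Cai, Fürer and Immerman (CFI) showed [2]. The same obstruction defeats established quantum approaches with a bounded number of particles, including interacting bosonic walks [3] and spectra of symmetric powers [4,5]. Complete quantum invariants are known, but they use many-body state spaces. Examples are Gaussian boson sampling with unbounded photon number [6], equivariant circuits with a register on each node [7], and a recent entangling embedding [8].

Raj et al. [9] introduced a quantum graph neural network (QGNN) whose node register holds $j$ particles. For $2\le j\le4$ they match set-based $j$-WL, using Johnson mixing and a classical encoder. Their equivariance theorem concerns a different block, which applies one Givens rotation per edge according to a record of gate order and orientation. Relabelling must carry this record along with the graph, and they observe that symmetries can rule out a canonical choice. The expressivity of this block is left undetermined.

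In this work, we determine it when the record is chosen uniformly at random. Averaging makes the output an exact graph invariant, and we prove that this invariant is complete already at $j=1$. To our knowledge, it is the first complete invariant given by a quantum walk with a bounded number of particles.

Breaking a symmetry and then averaging is the idea behind relational pooling [10] and random node initialisation [11]. Their universality proofs use nonlinear networks that read node identifiers. Our circuit has no identifiers and cannot address an individual node or gate. Random gate orders are also used to reduce Trotter error [12], whereas our completeness proof reads the graph from the circuit far outside the small-angle regime.

Section I defines the model and states the guarantees, and Section II discusses their limits. Section III outlines the methods. Full proofs are in the Supplementary Notes.

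## I. Results

We first define the average and the circuit, and then state what they distinguish.

### A. Schedules and completeness

Graphs are finite, simple and undirected, with $N\ge2$ nodes. They carry no node features except in Theorem 3. We write $k$-WL for the standard (folklore) test on ordered tuples, which refines the set-based test at the same level.

**Definition 1 (Schedule).** A schedule $\mathcal K$ of $G$ consists of a total order of its edges and an orientation of each edge. The expectation $\mathbb E_{\mathcal K}$ is uniform over all schedules of $G$.

**Definition 2 (Completeness).** A parametrised graph function $F_{\boldsymbol\theta}$ is *complete at size $N$* if, for all $\boldsymbol\theta$ outside a closed set of measure zero and all $N$-node graphs $G,G'$,
$$F_{\boldsymbol\theta}(G)=F_{\boldsymbol\theta}(G')\iff G\cong G'.$$
Parameters outside such an exceptional set are called *generic*.

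### B. One-particle quantum graph neural network

At $j=1$ the node register is $\mathbb C^N$, with one basis vector $e_v$ per node. Put $\mathbf 1=\sum_ve_v$, $u=\mathbf 1/\sqrt N$ and $J=\mathbf 1\mathbf 1^{\top}$. We combine three blocks of [9].

*Adjacency layer.* Write $c=\cos\theta$ and $s=\sin\theta$. The gate $U_{ab}(\theta)$ of an edge oriented from $a$ to $b$ acts by
$$e_a\mapsto c\,e_a+s\,e_b,\qquad e_b\mapsto -s\,e_a+c\,e_b,$$
and fixes the other basis vectors. The layer $\mathcal A(\theta)$ applies these gates in the scheduled order, all with the same angle.

*Johnson mixing.* At $j=1$ the Johnson generator is $J-I$. We drop a graph-independent phase and use $M(\alpha)=e^{i\alpha J}$.

*Loader.* For node features $x_v$, let $V(\beta)=\operatorname{diag}(e^{i\beta(x_v)})$, with one parameter per feature value. This is a feature-controlled Givens rotation on an embedding register prepared in one of its eigenstates. Without features, $V=I$.

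*Readout.* Each of the $L$ layers has its own angles, and all layers share one schedule. We pool the amplitudes and average:
$$f_{\boldsymbol\theta}(G;\mathcal K)=u^{\top}\Big[\prod_{\ell=L}^{1}M(\alpha_\ell)\,\mathcal A(\theta_\ell)\,V(\beta_\ell)\Big]u,\qquad \bar f_{\boldsymbol\theta}(G)=\mathbb E_{\mathcal K}\,f_{\boldsymbol\theta}(G;\mathcal K).$$
An isomorphism maps schedules bijectively to schedules, so $\bar f_{\boldsymbol\theta}$ is invariant.

It is also an ordinary expectation value. All blocks fix the node-register vacuum $|0\rangle$. Start from $(|0\rangle+u)/\sqrt2$ and draw one schedule per shot. The Pauli observables $\sum_vX_v/\sqrt N$ and $\sum_vY_v/\sqrt N$ then have means $\operatorname{Re}\bar f$ and $\operatorname{Im}\bar f$.

### C. Theoretical guarantees

#### 1. Expressivity guarantees

*Completeness.* Our main result is that the smallest particle number already gives the greatest possible distinguishing power.

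**Theorem 1 (One particle is complete).** Let $L_N=\lceil16N^9\log_2N\rceil$.

(i) For every $L\ge L_N$, the averaged output $\bar f_{\boldsymbol\theta}$ is complete at size $N$.

(ii) Use adjacency layers only, so that all $\alpha_\ell=0$, and let $\tau$ be one further real parameter. For every $L\ge2N$, the function $\mathbb E_{\mathcal K}\exp(\tau f_{\boldsymbol\theta}(G;\mathcal K))$ is complete at size $N$.

The proof is in Supplementary Note 1. A single schedule need not determine the graph. For example, $C_6$ and two disjoint triangles are both double covers of a triangle. If a schedule of the triangle is lifted to each, the state stays constant on the fibres, and the two outputs agree at all parameters.

*Reuse of the schedule.* The theorem depends on the same schedule being used in different layers.

**Proposition 1 (Collapse without reuse).** If $L=1$, or if each layer draws an independent schedule, the averaged output depends only on the degree sequence.

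*Proof.* Averaged over its orientation, a gate is diagonal, with entry $c$ at both endpoints. Hence $\mathbb E_{\mathcal K}\mathcal A(\theta)=\operatorname{diag}(c^{\deg v})$, and the expectation factorises over independent layers. ∎

Reusing the schedule once is enough to leave the hierarchy.

**Theorem 2 (Two layers escape every WL level).** For every $k$ there are graphs $G,G'$ that $k$-WL does not separate, but for which $\bar f_{\boldsymbol\theta}(G)\ne\bar f_{\boldsymbol\theta}(G')$ with two adjacency layers, no mixing and generic angles.

Supplementary Note 2 proves this by showing that two layers count closed trails of every length.

#### 2. Readout cost

Like the expressivity theorem of [9], Theorems 1 and 2 compare exact outputs. The next result shows that the gain over WL can also be visible in one measurement.

**Theorem 3 (Single-shot CFI separation).** There is a constant $\delta>0$ such that, for infinitely many $N$, there are $N$-node graphs $G_0,G_1$ with node features and maximum degree five satisfying the following.

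(i) For no $k\le\delta N$ does $k$-WL separate them.

(ii) For every $\varepsilon>0$ there are parameters, at depth polynomial in $N$ and $1/\varepsilon$, with
$$|f_{\boldsymbol\theta}(G_b;\mathcal K)-(-1)^b|\le\varepsilon$$
for both values of $b$ and every schedule $\mathcal K$.

With the input $(|0\rangle+u)/\sqrt2$, the final states are close to the orthogonal states $(|0\rangle\pm u)/\sqrt2$. Undoing the state preparation and measuring therefore reveals $b$ with error probability $O(\varepsilon)$. The construction is in Supplementary Note 3.

## II. Discussion

The particle number bounds the expressivity of the Johnson-mixing construction in [9]. It places no such bound on a circuit containing the scheduled adjacency layer, even after the schedule is averaged away. In the averaged one-particle model, one layer sees only degrees, two layers are bounded by no WL level, and polynomially many layers determine the graph.

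These results concern expressivity and give no quantum speedup, since each scheduled circuit is a product of $N\times N$ matrices. Theorem 1 also gives no inverse-polynomial gap between outputs. Such a gap at random angles, for all pairs, would put graph isomorphism in BPP by classical sampling. Theorem 3 gives a constant gap for one family, using constructed parameters, and we make no claim that training finds them.

We have not optimised the depth in Theorem 1(i). We also do not know whether adjacency layers alone are complete without the scalar nonlinearity of Theorem 1(ii).

## III. Methods

### M1: Completeness argument

Values and derivatives of $\mathcal A(\theta)$ at multiples of $\pi/2$ are integer matrices. We construct a schedule for which these matrices generate the basis vectors of a component, one at a time, from $\mathbf 1$. Repeating the operations on a graph with the same outputs produces integer vectors of norm one. These are signed basis vectors, and they define an isomorphism. This use of integrality is in the spirit of Wang and Xu's work on generalised spectra [13].

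To keep the depth polynomial despite exponentially many schedules, we work modulo a prime and use the modulus amplification of Toda [14] and Beigel–Tarui [15]. The ordering of each star uses a classical cycle-merging argument (see [16]).

### M2: Separations

Theorem 2 uses cancellation under random orientations, as in the Godsil–Gutman estimator [17]. It also uses the characterisation of WL dimension by Lanzinger and Barceló [18], which builds on work of Neuen and Seppelt. Theorem 3 combines the CFI construction [2,19] with standard product formulas [20].

## References

1. C. Morris et al., Weisfeiler and Leman go neural: higher-order graph neural networks, AAAI (2019).
2. J.-Y. Cai, M. Fürer and N. Immerman, An optimal lower bound on the number of variables for graph identification, Combinatorica 12, 389 (1992).
3. J. Smith, k-boson quantum walks do not distinguish arbitrary graphs, arXiv:1004.0206.
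4. A. Alzaga, R. Iglesias and R. Pignol, Spectra of symmetric powers of graphs and the Weisfeiler–Lehman refinements, J. Combin. Theory B 100, 671 (2010).
5. A. R. Barghi and I. Ponomarenko, Non-isomorphic graphs with cospectral symmetric powers, Electron. J. Combin. 16, R120 (2009).
6. K. Brádler, S. Friedland, J. Izaac, N. Killoran and D. Su, Graph isomorphism and Gaussian boson sampling, arXiv:1810.10644.
7. P. Mernyei, K. Meichanetzidis and İ. İ. Ceylan, Equivariant quantum graph circuits, ICML (2022).
8. L. Miller and Y. Lee, QuIC: a training-free quantum graph embedding from ideal analysis to practical hardware evaluation, arXiv:2604.18841.
9. S. Raj, B. Coyle, L. Monbroussou, A. J. Ferreira-Martins, R. M. S. Farias and E. Kashefi, Scalable message-passing quantum graph neural networks in the Weisfeiler–Leman hierarchy, arXiv:2606.26873.
10. R. Murphy, B. Srinivasan, V. Rao and B. Ribeiro, Relational pooling for graph representations, ICML (2019).
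11. R. Abboud, İ. İ. Ceylan, M. Grohe and T. Lukasiewicz, The surprising power of graph neural networks with random node initialization, IJCAI (2021).
12. A. M. Childs, A. Ostrander and Y. Su, Faster quantum simulation by randomization, Quantum 3, 182 (2019).
13. W. Wang and C.-X. Xu, A sufficient condition for a family of graphs being determined by their generalized spectra, European J. Combin. 27, 826 (2006).
14. S. Toda, PP is as hard as the polynomial-time hierarchy, SIAM J. Comput. 20, 865 (1991).
15. R. Beigel and J. Tarui, On ACC, Comput. Complexity 4, 350 (1994).
16. E. Bertram, Even permutations as a product of two conjugate cycles, J. Combin. Theory A 12, 368 (1972).
17. C. D. Godsil and I. Gutman, On the matching polynomial of a graph, in *Algebraic Methods in Graph Theory* (1981).
18. M. Lanzinger and P. Barceló, On the power of the Weisfeiler–Leman test for graph motif parameters, ICLR (2024), arXiv:2309.17053.
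19. A. Dawar and D. Richerby, The power of counting logics on restricted classes of finite structures, CSL (2007).
20. A. M. Childs and N. Wiebe, Product formulas for exponentials of commutators, J. Math. Phys. 54, 062202 (2013).

---

# Supplementary Information

## Supplementary Note 1: Proof of completeness (Theorem 1)

We reduce the theorem to a statement about moments of integer random variables, and prove that statement with three lemmas.

### 1.1 Words, tokens and moments

For a scheduled graph with $m$ edges, define four *letters*:
$$K=\mathcal A'(0),\qquad R=\mathcal A(\tfrac\pi2),\qquad \dot R=\mathcal A'(\tfrac\pi2),\qquad Q=\tfrac12\big(\mathcal A(\tfrac\pi2)-\mathcal A(-\tfrac\pi2)\big).$$
The matrix $K$ is skew-symmetric, with entries $\pm1$ on edges and $0$ elsewhere.

Place a token on every node, and let each gate swap the tokens at its endpoints. Let $\rho$ map the start of each token to its destination. Call a node *odd* or *even* according to the number of moves made by the token that starts there. Neither $\rho$ nor these parities depends on the orientations.

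The gate $U_{ab}(\pi/2)$ sends $e_a$ to $e_b$ and $e_b$ to $-e_a$. Thus $Re_v=\pm e_{\rho(v)}$. Replacing $\pi/2$ by $-\pi/2$ negates every move, so
$$Q=R\Delta,$$
where $\Delta$ is the diagonal projector onto the odd nodes.

The derivative $U'_{ab}(\pi/2)$ is minus the projector onto $e_a,e_b$. By the product rule, each column of $\dot R$ is an integer vector of $\ell_1$-norm at most $m$. So all four letters are integer matrices. Using $\mathcal A^{\top}\mathcal A=I$, their transposes are
$$K^{\top}=-K,\quad R^{\top}=R^{-1},\quad \dot R^{\top}=-R^{-1}\dot RR^{-1},\quad Q^{\top}=R^{-1}QR^{-1}.\tag{S1}$$

For a word $w$ in the letters, put $a(w)=\mathbf 1^{\top}w\mathbf 1\in\mathbb Z$. A *moment of length $\ell$* is an expectation $\mathbb E_{\mathcal K}[a(w_1)\cdots a(w_r)]$, where the $w_i$ are nonempty words of total length $\ell$.

**Supplementary Proposition 1.** Two $N$-node graphs with the same moments of all lengths at most $L_N$ are isomorphic.

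We also use a standard fact about weighted automata.

> **(F)** Over any field, if two scheduled graphs with at most $N$ nodes have equal values $a(w)$ for all words of length less than $2N$, they have equal values for all words.

To see this, stack the two vectors $w\mathbf 1$. Their span over words of length at most $\ell$ grows strictly with $\ell$ until it is invariant under all letters, and its dimension is at most $2N$.

### 1.2 From moments to individual schedules

Fix a prime $p$ with $N^4<p<2N^4$. The *residue function* of a scheduled graph is $w\mapsto a(w)\bmod p$. Two scheduled graphs with the same residue function are *partners*.

**Supplementary Lemma 1 (Partners exist).** Let $H,H'$ have the same number of nodes, at most $N$, and the same moments up to length $L_N$. Then every schedule of either graph has a partner on the other.

*Proof.* Put $m_0=\binom N2$ and $T=m_0!\,2^{m_0}<N^{N^2}$. The number of schedules of either graph divides $T$. For a residue function $\varphi$, the quantity
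$$n_\varphi=T\big(\Pr\nolimits_H[\varphi]-\Pr\nolimits_{H'}[\varphi]\big)$$
is therefore an integer with $|n_\varphi|\le T$. We show that all these integers vanish.

Suppose not, and take as candidates the at most $2T$ functions with $n_\varphi\ne0$. While two or more candidates remain, (F) gives a word of length less than $2N$ on which they do not all agree. Group them by their value on this word and keep a smallest group. After $r\le\log_2(2T)$ steps, one candidate $\varphi$ remains. It is the only original candidate with its values on the chosen words $w_1,\dots,w_r$.

Represent residues by integers, put $t=N^2$, and define
$$g=\prod_{i=1}^r\Big(1-\big(a(w_i)-\varphi(w_i)\big)^{p-1}\Big),\qquad h(x)=\sum_{i=t}^{2t-1}\binom{2t-1}{i}x^i(1-x)^{2t-1-i}.$$
Modulo $p$, the integer $g$ is the indicator of agreement with $\varphi$ on all the $w_i$. In $\mathbb Z[x]$, the polynomial $h$ is divisible by $x^t$, and $1-h$ is divisible by $(1-x)^t$. Hence $h(g)$ equals the same indicator modulo $p^t$, and
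$$T\big(\mathbb E_Hh(g)-\mathbb E_{H'}h(g)\big)\equiv n_\varphi\pmod{p^t}.$$

The expectation of $h(g)$ is a fixed linear combination of moments of length at most
$$(2t-1)(p-1)\,r\cdot2N\le8N^7(1+N^2\log_2N)\le L_N.$$
So the left side of the congruence is zero. This contradicts $0<|n_\varphi|\le T<p^t$. ∎

### 1.3 A schedule that exposes every node

Write $R\mathbf 1=\mathbf 1-2\cdot\mathbf 1_Z$, so that $Z$ is the set of nodes where this vector is negative.

**Supplementary Lemma 2 (Signs).** Fix an edge order on a connected graph with $m$ edges. As the orientations vary, $Z$ ranges over exactly the sets with $|Z|\equiv m\pmod2$.

*Proof.* Each gate negates one of its two tokens, which gives the parity condition. Reversing a gate changes the final signs of exactly these two tokens. It therefore suffices to show that the multigraph joining tokens that meet at a gate is connected, since reversals then flip any chosen even set of signs.

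Suppose a nonempty proper set of tokens meets no other token. The set of nodes it occupies then never changes. The gate on any edge leaving that set would produce a meeting with another token. So there is no such edge, contrary to connectivity. ∎

Call a set $X$ of nodes *closed* if both of the following hold.

- **(C1)** $X$ is a union of cycles of $\rho$.
- **(C2)** There is no $v\in X$ for which the restriction of $\dot Re_v$ to the complement of $X$ is a signed basis vector.

**Supplementary Lemma 3 (A decodable order).** Every connected graph on $n\ge3$ nodes has an edge order with an odd node $v_1$ and an even node, such that for all orientations the only closed set containing $v_1$ is the whole node set.

*Proof.* *Construction.* List the nodes as $v_1,\dots,v_n$, where $\deg v_1\ge2$ and each later node has an earlier neighbour. Let $B_i$ be the set of neighbours of $v_i$ among $v_{i+1},\dots,v_n$. Call the edges from $v_i$ to $B_i$ *star $i$*. We apply the stars in the order $n,n-1,\dots,1$. Let $\mathcal A_i$ be the product of the gates in stars $n,\dots,i$, and let $\rho_i$ be its token permutation.

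Suppose stars $n,\dots,i+1$ have been ordered. If $B_i$ is empty there is nothing to choose. Otherwise, choose a cyclic permutation $\gamma$ of $B_i$ that minimises the number of cycles of $\gamma\rho_{i+1}$.

At most two of these cycles meet $B_i$. Indeed, suppose $x,y,z\in B_i$ lie in distinct cycles, named so that they occur in this order around $\gamma$. Then $(x\,y\,z)\gamma$ is again a cyclic permutation of $B_i$. Multiplying $\gamma\rho_{i+1}$ by $(x\,y\,z)$ merges three cycles into one, contradicting minimality.

Call $b\in B_i$ *admissible* if the cycles of $\gamma\rho_{i+1}$ through $b$ and $\gamma(b)$ cover $B_i$. If one cycle meets $B_i$, every point is admissible. If two do, membership changes at least twice around $\gamma$. So an admissible point exists, and there are at least two when $|B_i|\ge2$.

Write $\gamma=(b_1\,b_2\cdots b_d)$ with $b_1$ admissible, and order star $i$ as $v_ib_1,\dots,v_ib_d$. This star permutes tokens by $(v_i\,b_1\cdots b_d)$, and $\rho_{i+1}$ fixes $v_i$. Thus $\rho_i$ is obtained from $\gamma\rho_{i+1}$ by inserting $v_i$ just before $b_1$. Consequently,
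$$\text{the cycles of }\rho_i\text{ through }b_1\text{ and }\gamma(b_1)\text{ cover }B_i.\tag{S2}$$

*Parities.* The token starting at $v_1$ moves once, so $v_1$ is odd. Star 1 has two admissible orders, and their last neighbours differ. Let $b$ be the last neighbour in the first order. The token at $b$ when star 1 begins makes one further move under the first order, and two under the second. We choose the order that makes its total even.

*Closed sets.* Let $X$ be closed with $v_1\in X$. We prove by induction on $i$ that $X\supseteq\{v_i\}\cup B_i$. Assume this for all smaller indices. Then $v_i\in X$, because $v_i$ has an earlier neighbour when $i>1$. We may assume $B_i\neq\emptyset$.

Stars $i-1,\dots,1$ touch only nodes of $X$. Hence $\mathcal A(\theta)x$ and $\mathcal A_i(\theta)x$ agree outside $X$ for every $x$ and $\theta$, and $X$ is also closed with respect to $\mathcal A_i$. No gate before star $i$ touches $v_i$, so
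$$\mathcal A_i(\theta)e_{v_i}=c^de_{v_i}+\sum_{k=1}^d\pm\,c^{k-1}s\,e_{b_k}.$$
At $\theta=\pi/2$ this equals $\pm e_{b_1}$, so $b_1\in X$ by (C1). If $d\ge2$, its derivative there is $\pm e_{b_2}$, so $b_2\in X$ by (C2). Now (C1) and (S2) give $B_i\subseteq X$. ∎

### 1.4 Proof of Supplementary Proposition 1

*Removing common components.* On a disjoint union, $a(w)$ is the sum of its values on the components, and the induced schedules are independent and uniform. Thus
$$\mathbb E\prod_{i=1}^ra_{C\sqcup H}(w_i)=\sum_{I\subseteq[r]}\Big(\mathbb E\prod_{i\in I}a_H(w_i)\Big)\Big(\mathbb E\prod_{i\notin I}a_C(w_i)\Big).$$
By induction on $r$, the moments of $C\sqcup H$ and $C$ up to length $L_N$ determine those of $H$.

We may therefore cancel isomorphic components from the two given graphs. This leaves graphs $H,H'$ that satisfy Supplementary Lemma 1 and have no isomorphism type of component in common. Suppose, for a contradiction, that they are nonempty.

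*Matched vectors.* Fix partner schedules on $H$ and $H'$. Call vectors $x,x'$ *matched* if they arise by applying the same $\mathbb Z[\frac12]$-linear combination of words to $\mathbf 1$ in the two graphs. Matching is preserved by the letters and by integer linear combinations.

Both matrices $R$ have finite order, so one common positive power gives both inverses. By (S1), the transpose of a word is then, up to sign, one and the same word in both graphs. It follows that, for matched pairs $(x,x')$ and $(z,z')$,
$$x\cdot z\equiv x'\cdot z'\pmod p.\tag{S3}$$

*The seed.* Define
$$y=\tfrac12Q(I-R)\mathbf 1=R\Delta\mathbf 1_Z.$$
Its entries lie in $\{0,\pm1\}$, and $\|y\|^2$ is the number of odd nodes in $Z$. The seeds of partners are matched. Since $p>N$, (S3) shows that they have equal norms.

An isolated node contributes $0$ to $\|y\|^2$, and a component consisting of one edge always contributes $1$. Any larger component can be made to contribute $0$. To do so, use the order of Supplementary Lemma 3, and use Supplementary Lemma 2 to make $Z$ either empty or a single even node there.

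So the minimum of $\|y\|^2$ over schedules is the number of single-edge components. This number is the same for $H$ and $H'$, and hence is zero. The graphs cannot both have an isolated node. One of them, say $H$, therefore has a component $C$ with at least three nodes.

Order $C$ by Supplementary Lemma 3, with odd node $v_1$ and an even node $v_*$. Orient it so that $Z\cap C$ is $\{v_1\}$ or $\{v_1,v_*\}$, as parity requires. Schedule all other components to contribute $0$. Then $y=\pm e_{\rho(v_1)}$. Fix a partner on $H'$. Its seed has norm one, so it too is a signed basis vector.

*Decoding.* Let $X$ be the set of nodes $v\in C$ for which $e_v$ is matched with some signed basis vector $\hat v$ of $H'$. The seeds show that $\rho(v_1)\in X$. Since $R$ is a signed permutation in both graphs, $X$ satisfies (C1). In particular, $v_1\in X$.

Suppose (C2) fails. Then for some $v\in X$ and $b\notin X$,
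$$\dot Re_v=\pm e_b+\sum_{x\in X}n_xe_x .$$
So $e_b$ is matched with the integer vector
$$z=\pm\Big(\dot R_{H'}\hat v-\sum_{x\in X}n_x\hat x\Big).$$
The column bound on $\dot R$ in the two graphs gives $\|z\|_1\le2\binom N2<N^2$, and hence $\|z\|^2<p$. By (S3), $\|z\|^2\equiv1\pmod p$. Thus $z$ is a signed basis vector, contradicting $b\notin X$.

Therefore $X$ is closed, and Supplementary Lemma 3 gives $X=C$. For $v,w\in C$, the congruences (S3) are now equalities, because the two sides differ by less than $p$:
$$\hat v\cdot\hat w=\delta_{vw},\qquad \hat v\cdot K_{H'}\hat w=(K_H)_{vw},\qquad \|K_{H'}\hat v\|^2=\deg_H v.$$
The first two identities embed $C$ as an induced subgraph of $H'$. The third shows that no edge leaves its image. So $H'$ has a component isomorphic to $C$, a contradiction. ∎

### 1.5 Proof of Theorem 1

Both outputs are invariant and real-analytic in the parameters. A nonzero analytic function has a closed zero set of measure zero, and there are finitely many pairs of $N$-node graphs. It therefore suffices to show that graphs whose outputs agree at all parameters are isomorphic.

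(i) Each $\theta_\ell$ occurs in only one factor of the circuit. By evaluation, differentiation and linear combination in $\theta_\ell$, we can replace that factor by any letter or by $I=\mathcal A(0)$. Likewise, we can replace $M(\alpha_\ell)$ by $I=M(0)$ or by $J=-iM'(0)$. Since
$$\mathbf 1^{\top}w_1Jw_2J\cdots Jw_r\mathbf 1=a(w_1)\cdots a(w_r),$$
the function $\boldsymbol\theta\mapsto\bar f_{\boldsymbol\theta}(G)$ determines all moments of length at most $L$. Supplementary Proposition 1 applies.

(ii) The schedules of $G$ and $G'$ define finitely many real-analytic functions $\boldsymbol\theta\mapsto f_{\boldsymbol\theta}$. Choose a point at which the distinct functions take distinct values. Exponentials in $\tau$ with distinct rates are linearly independent. Equality of the outputs for all $\tau$ therefore shows that each function occurs with the same probability for $G$ and $G'$.

As in (i), each function determines $a(w)$ for all words of length at most $2N$. By (F) over $\mathbb Q$, it determines $a(w)$ for all words. All moments agree, and Supplementary Proposition 1 applies again. ∎

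## Supplementary Note 2: Proof of the two-layer separation (Theorem 2)

Let $\mathrm{ct}_\ell(G)$ be the number of closed walks of length $\ell$ with pairwise distinct edges, counted with their starting point and direction. We use the following published result.

> **Theorem [18].** Let $\Gamma=\sum_H\mu_H\hom(H,\cdot)$ be a finite rational combination of homomorphism counts from pairwise non-isomorphic simple graphs. If $\mu_H\ne0$ for some $H$ of treewidth greater than $k$, then $\Gamma$ differs on some pair of graphs that $k$-WL does not separate.

**Supplementary Lemma 4.** For every $k$ there is an $\ell\ge3$ such that $\mathrm{ct}_\ell$ differs on a pair that $k$-WL does not separate.

*Proof.* Möbius inversion over partitions $\pi$ of the $\ell$ steps gives $\mathrm{ct}_\ell=\sum_\pi\mu(\pi)W_\pi$. Here $W_\pi$ counts closed walks in which all steps of a block use the same edge, and $\mu(\pi)$ is nonzero with sign $(-1)^{\ell-|\pi|}$.

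Split $W_\pi$ according to the relative directions of the steps within each block. Each part is $\hom(H,\cdot)$, where $H$ arises from the cycle $C_\ell$ by $\ell-|\pi|$ gluings of edges. We discard terms with loops and merge parallel edges. Each gluing removes at most two nodes, so
$$|V(H)|\ge2|\pi|-\ell,\qquad |E(H)|\le|\pi|.$$
If $H$ is cubic with $n=\ell/2$ nodes, these inequalities force $|\pi|=3n/2$. All terms producing such an $H$ then have the same sign and cannot cancel.

It remains to produce such an $H$ of large treewidth. Take a simple toroidal grid $F$ of treewidth greater than $k$, and orient it along an Euler circuit. Split each node into two adjacent nodes, one receiving its two incoming edges and the other its two outgoing edges. The resulting graph $H$ is simple and cubic, has $n=2|V(F)|$ nodes, and contains $F$ as a minor.

The Euler circuit becomes a closed walk of length $2n$ that uses each new edge twice. Gluing the two passages through each new edge turns $C_{2n}$ into $H$. So $H$ has a nonzero coefficient in $\mathrm{ct}_{2n}$, and the quoted theorem applies. ∎

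*Proof of Theorem 2.* Call a walk *increasing* if its edges occur in strictly increasing schedule order. Expanding the product of gates gives
$$\mathcal A(\theta)_{ba}=\sum_{T}\epsilon(T)\,s^{|T|}c^{q(T)},$$
summed over increasing walks $T$ from $a$ to $b$. The sign $\epsilon(T)$ has a factor $-1$ for each step against the orientation. The exponent $q(T)$ counts the gates at which the particle is at an endpoint and does not move. It is independent of the orientations.

With two layers, $N\bar f$ is the expectation of a sum over pairs $T_1,T_2$ in which $T_2$ starts where $T_1$ ends. Averaging over orientations removes every pair whose edge sets differ. The remaining pairs are of three kinds.

- Pairs with no edges contribute $\sum_v(c_1c_2)^{\deg v}$.
- Pairs with one edge $ab$ cross it and return. Their expected contribution depends only on $\deg a$ and $\deg b$.
- With at least two edges, the ordered edge list determines the walk. Hence $T_1=T_2$, and this walk is closed.

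Take the pair $G,G'$ of Supplementary Lemma 4. These graphs are 1-WL equivalent, so the first two contributions agree. The third is the polynomial
$$\Phi_G(x,y)=\mathbb E_{\mathcal K}\sum_{\substack{T\text{ closed, increasing}\\|T|\ge3}}x^{|T|}y^{q(T)},\qquad x=s_1s_2,\quad y=c_1c_2.$$
A fixed closed walk with $\ell$ distinct edges is increasing with probability $1/\ell!$. So the coefficient of $x^\ell$ in $\Phi_G(x,1)$ is $\mathrm{ct}_\ell(G)/\ell!$, and $\Phi_G\ne\Phi_{G'}$.

Since $y\pm x=\cos(\theta_1\mp\theta_2)$, the attainable pairs $(x,y)$ contain an open set. The outputs therefore differ at generic angles. ∎

## Supplementary Note 3: Proof of the single-shot separation (Theorem 3)

### 3.1 The graphs

Let $F$ be a connected cubic expander on $n$ nodes, so that its treewidth is $\Omega(n)$. For $b\in\{0,1\}$, choose $\chi:V(F)\to\mathbb F_2$ with $\sum_g\chi_g=b$. Build $G_b$ as follows.

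- For each edge $d$ of $F$, take two adjacent nodes $d^0,d^1$ with feature $d$.
- For each node $g$ of $F$, fix an order $d_1,d_2,d_3$ of its edges. Take four nodes $(g,z)$ with feature $g$, where $z\in\mathbb F_2^3$ and $z_1+z_2+z_3=\chi_g$. Join $(g,z)$ to each $d_i^{z_i}$, and to the other node with feature $g$ and the same $z_1$.
- Add two isolated nodes $o,o'$, each with its own feature.

Then $N=7n+2$ and the maximum degree is five. Without the isolated nodes and the edges inside feature classes, this is the CFI pair over $F$, which is $k$-WL equivalent for some $k=\Omega(n)$ [2,19]. Equivalently, the two graphs agree on all sentences of counting logic with $k+1$ variables [2].

The edges inside classes are definable from the features and the other edges using three variables. Adding them and the isolated nodes therefore changes the bound by at most a constant. This proves (i).

### 3.2 Operations available at polynomial depth

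Let $H$ be a skew-Hermitian matrix that may depend on $b$ and $\mathcal K$, with norm polynomial in $N$. Call $H$ *simulable* if, for every real $t$ and every $\varepsilon>0$, a circuit of depth polynomial in $N$, $|t|$ and $1/\varepsilon$ approximates $e^{tH}$ to operator norm $\varepsilon$. The circuit parameters must not depend on $b$ or $\mathcal K$.

Let $P_a$ project onto feature class $a$. Then $iP_a$ and $iJ$ are simulable with one layer. For skew-Hermitian matrices, the standard product formulas [20] give
$$\Big\|\Big(\prod_ie^{tH_i/r}\Big)^r-e^{t\sum_iH_i}\Big\|\le\frac{t^2}{r}\Big(\sum_i\|H_i\|\Big)^2,$$
$$\big\|e^{\eta H}e^{\eta H'}e^{-\eta H}e^{-\eta H'}-e^{\eta^2[H,H']}\big\|=O\big(\eta^3(\|H\|+\|H'\|)^3\big).$$
The first formula, applied to $\mathcal A(t/r)^r$, shows that $K=\mathcal A'(0)$ is simulable.

Together the formulas show that simulability is preserved by commutators, and by fixed real linear combinations with polynomially many terms and polynomially bounded coefficients. It is also preserved by conjugation with $I-2P_a=e^{i\pi P_a}$. We nest these operations only a bounded number of times, so the depth stays polynomial.

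For real vectors write $x\wedge y=xy^{\top}-yx^{\top}$. Every real skew-symmetric $H$ satisfies
$$[H,x\wedge y]=Hx\wedge y+x\wedge Hy.\tag{S4}$$
Call a real vector $x$ *available* if it vanishes at $o,o'$ and both $x\wedge e_o$ and $x\wedge e_{o'}$ are simulable. Call a real scalar $\lambda$ *available* if $\lambda\,e_{o'}\wedge e_o$ is simulable. Both may depend on $b$ and $\mathcal K$.

**Supplementary Lemma 5.** Let $a$ be a class other than those of $o,o'$. Its indicator $\mathbf 1_a$ is available. If $x,y,\lambda$ are available, then so are $P_ax$, $Kx$, $x\cdot y$ and $\lambda x$.

*Proof.* We have $[iP_o,iJ]=\mathbf 1\wedge e_o$. For any $H=x\wedge e_o$,
$$\tfrac12\big(H-(I-2P_a)H(I-2P_a)\big)=P_ax\wedge e_o.$$
This gives $\mathbf 1_a\wedge e_o$ and $P_ax\wedge e_o$. Since $Ke_o=0$, (S4) gives $[K,x\wedge e_o]=Kx\wedge e_o$. The same identities hold for $o'$.

The remaining claims also follow from (S4):
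$$[x\wedge e_o,\;y\wedge e_{o'}]=(x\cdot y)\,e_{o'}\wedge e_o,$$
$$[\lambda\,e_{o'}\wedge e_o,\;x\wedge e_o]=\lambda x\wedge e_{o'},\qquad[\lambda\,e_{o'}\wedge e_o,\;x\wedge e_{o'}]=-\lambda x\wedge e_o.\qquad∎$$

### 3.3 Reading the parity

Each class other than those of $o,o'$ induces a perfect matching. On an oriented edge, $K$ sends the tail to the head and the head to minus the tail. Hence the available vector
$$h_a=\tfrac12(\mathbf 1_a+P_aK\mathbf 1_a)$$
is the indicator of the heads of the matching in class $a$. For an edge $d$ of $F$, the vector $h_d$ is the basis vector of one node $d^{\sigma_d}$, where $\sigma_d\in\mathbb F_2$ depends on the schedule.

Fix a node $g$ of $F$ with edges $d_1,d_2,d_3$. The two nodes $(g,z)$ with $z_1=\sigma_{d_1}$ are adjacent. Let $v$ be the head of their edge and $v'$ its tail. Then
$$y=P_gKh_{d_1}=\lambda e_v+\mu e_{v'},\qquad P_gKy=\mu e_v-\lambda e_{v'},$$
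for some signs $\lambda,\mu$. These signs are available, because $\lambda=h_g\cdot y$ and $\mu=(\mathbf 1_g-h_g)\cdot y$. So the vector
$$e_v=\tfrac12(\lambda y+\mu P_gKy)$$
is available.

Write $v=(g,z)$, and put $\nu_{g,i}=h_{d_i}\cdot Ke_v$ for $i=2,3$. The scalar $\nu_{g,i}^2=(\nu_{g,i}h_{d_i})\cdot Ke_v$ is available. It equals $1$ if $z_i=\sigma_{d_i}$, and $0$ otherwise. Using $z_1=\sigma_{d_1}$, we obtain
$$\nu_{g,2}^2+\nu_{g,3}^2\equiv\sum_{i=1}^3(z_i+\sigma_{d_i})\equiv\chi_g+\sum_{i=1}^3\sigma_{d_i}\pmod2.$$
Each $\sigma_d$ occurs at two nodes of $F$. The available integer $q=\sum_g(\nu_{g,2}^2+\nu_{g,3}^2)$ therefore satisfies $q\equiv b\pmod2$ for every schedule. Its construction nests a bounded number of operations, independent of $N$.

Finally, $\mathbf 1\wedge e_o$ generates the rotations of the plane spanned by $u$ and $e_o$. Let $W$ be the one with $Wu=e_o$. Then
$$W^{-1}\exp\big(\pi q\,e_{o'}\wedge e_o\big)\,W\,u=(-1)^bu.$$
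All three factors have simulable generators. Approximating each to within $\varepsilon/3$ proves (ii). ∎
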